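# Two Oracle Problems Determine the Minimax Risk of Spectrally Regularized Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schatten-norm ball of Multi-Task Learning (MTL) predictors is a union of ellipsoids in two ways. One can fix the representation shared by the tasks, or one can fix the matrix of task relations, as graph regularization does. Either piece of side information turns MTL into ordinary kernel regression. We ask how much harder it is to learn with neither. For $T$ regression tasks with Gaussian noise and arbitrary task-specific designs, we prove that the minimax prediction risk is at most $C\log^3(2T)$ times that of the harder of the two oracle problems. The constant $C$ is absolute, and no assumption is made on dimension, sample sizes, conditioning or eigenvalue decay. The result covers all Schatten-$q$ balls with $q\le 2$, norm-bounded low-rank models, and every other spectral class. Both oracles are needed, and a factor $\sqrt{\log T}$ cannot be avoided. The resulting rates depend on the eigenvectors of the task covariances, and can be polynomially smaller than the exact fixed point of the local Rademacher complexity.

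**Keywords:** Multi-Task Learning, Minimax Risk, Schatten Norm, Local Rademacher Complexity.

## 1 Introduction

Related prediction tasks seldom come with the same inputs. Hospitals that model one outcome see different patient populations, and the users of a recommender system rate different items. A feature that is well measured in one task may be absent from the next. Multi-Task Learning (MTL) couples the tasks so that they can borrow from one another, and how much they can borrow depends on how their inputs overlap.

Two couplings are standard. Graph regularization prescribes how the tasks relate to each other. Schatten-norm regularization leaves this to the data. It can be read as learning a shared representation (Argyriou et al., 2007, 2008) or as learning the task relations (Zhang and Yeung, 2010). Yousefi et al. (2016) analyze both couplings through the Local Rademacher Complexity (LRC), and they allow each task its own covariance operator.

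They treat the two hypothesis spaces separately, but the Schatten ball is the union of the graph-type balls over all suitably normalized task matrices. This suggests a question. Suppose one oracle reveals the task relations and another reveals the representation. *Can learning be easy with either oracle, yet hard with neither?*

For isotropic inputs and rank $r$ in dimension $d$, parameter counting says no. The oracles leave $rd$ and $rT$ unknowns, and the full problem has about their sum. For general inputs this argument fails. Each oracle problem then has an effective dimension, which may be far below $rd$ and $rT$, and its informative directions move with the factor that was revealed. A union bound over either factor is too expensive.

### 1.1 Our Contributions

We show that the answer is no for every collection of designs, up to a factor $C\log^3(2T)$ (Theorem 5). This gives a two-sided formula for the minimax risk in terms of the singular values of two families of block-diagonal matrices. We also prove a distribution-dependent version (Theorem 6). For low-rank models, a single estimator competes with the oracle of every representation at once, at an additive price governed by the other oracle (Theorem 7).

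As an application, we determine the rate of Schatten-norm MTL when the tasks come from several input domains. It is polynomially faster than the LRC-based rate of Yousefi et al. (2016). We also give designs whose minimax risk per observation is at most $T^{-1/2}$, up to logarithms, while the exact LRC fixed point is at least $T^{-1/4}$.

The results are statistical, and we do not claim that the estimators run in polynomial time. The best exponent of the logarithm lies between $1/2$ and $3$, and we do not determine it.

### 1.2 Organization

Section 2 shows what the designs must look like when learning with known task relations is easy. Section 3 uses this structure to approximate all low-rank predictors by a few low-dimensional models. Section 4 derives the risk bounds, and Section 5 specializes them to common regularizers. Section 6 discusses sharpness and compares with LRC analysis. Proofs are in the appendices.

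### 1.3 Previous Related Works

Maurer and Pontil (2013) bound the excess risk of trace-norm MTL by a global Rademacher analysis. Yousefi et al. (2016) obtain fast rates in terms of the eigenvalues of the task covariances. They also bound the LRC of group-norm classes from below, and they point out that this does not bound the risk from below.

Rohde and Tsybakov (2011) prove minimax lower bounds for low-rank estimation under restricted isometry and for matrix completion. Bunea et al. (2011) allow an arbitrary design that is common to all tasks. Du et al. (2021), Tripuraneni et al. (2021) and Boursier et al. (2022) study shared representations with isotropic or mutually comparable covariances. More recently, Cai et al. (2026) obtain sharp subspace estimation rates for well-conditioned designs. Kim (2026) replaces eigenvalue lower bounds by a balancedness condition, in a model of nearby task vectors. To our knowledge, no earlier result determines the risk of Schatten-norm MTL for every collection of designs.

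Minimax risks can be expressed abstractly through local entropy (Birgé, 1983; Neykov, 2023), and our work consists in evaluating that entropy. Reduction to a hardest subproblem goes back to Donoho et al. (1990).

We borrow several proof ideas. Theorem 1 is a quantitative relative of matroid partitioning (Edmonds, 1965), and its greedy assignment is modeled on Lehmann et al. (2006). Lemma 2 turns a mistake bound for matrix exponentiated gradient (Tsuda et al., 2005) into a covering, as is done for additive error by Zhang (2002), Aaronson et al. (2018) and Dadush et al. (2022). Lemma C.2 combines the packing argument of Dudley (1978) with the sign-pattern bound of Warren (1968).

### 1.4 Basic Assumptions & Notation

Let $\phi$ be a feature map into a separable Hilbert space $\mathcal H$. Task $t$ has inputs $x_t^1,\dots,x_t^{n_t}$, which are fixed unless stated otherwise. Its design operator is $X_tw=(\langle w,\phi(x_t^i)\rangle)_{i\le n_t}$. We observe
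$$y_t=X_tw_t+\sigma\xi_t,\qquad t=1,\dots,T,$$
where the $\xi_t$ are independent standard Gaussian vectors. We regard $W=(w_1,\dots,w_T)$ as an operator $\mathbb R^T\to\mathcal H$, and put $\mathcal X(W)=(X_tw_t)_t\in\mathbb R^N$ with $N=\sum_tn_t$. The minimax risk of a class $\mathcal W$ is
$$\mathcal R(\mathcal W)=\inf_{\hat\theta}\sup_{W\in\mathcal W}\mathbb E\|\hat\theta-\mathcal X(W)\|^2 .$$

Singular values $s_j$ and eigenvalues $\lambda_j$ are non-increasing and padded with zeros. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A contraction is an operator of norm at most $1$, and $P_H$ is the orthogonal projection onto $H$. The letters $c,C$ denote absolute positive constants that may change from line to line. Throughout,
$$\ell=\log_2(2T),\qquad \Lambda=\max_t\|X_t\|.$$

**Definition 1 (Spectral Class and Its Oracles).** Let $\mathcal S$ be a nonempty bounded set of sequences $\mu_1\ge\dots\ge\mu_T\ge0$, and let $\bar\mu_r=\sup_{\mu\in\mathcal S}\mu_r$. With the convention $0/0=0$, the associated *spectral class* is
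$$\mathcal W=\Big\{W:\ \sum_js_j(W)^2/\mu_j\le1\ \text{ for some }\mu\in\mathcal S\Big\}.$$
An operator $A$ with domain $\mathbb R^T$ is *admissible* if some $\mu\in\mathcal S$ satisfies $s_j(A)^2\le\mu_j$ for all $j$. For admissible $U:\mathbb R^T\to\mathcal H$ and $Q\in\mathbb R^{T\times T}$, let
$$\mathcal W_U=\{UV:\|V\|_F\le1\},\qquad \mathcal W^Q=\{ZQ^*:\|Z\|_F\le1\}.$$
The *oracle risks* are $\mathcal R_{\rm rep}=\sup_U\mathcal R(\mathcal W_U)$ and $\mathcal R_{\rm rel}=\sup_Q\mathcal R(\mathcal W^Q)$.

In $\mathcal W_U$ the representation $U^*\phi$ is known. In $\mathcal W^Q$ the task relations are known: the graph-regularized class $\{\|W\mathbf D^{1/2}\|_F\le R\}$ is the case $Q=R\mathbf D^{-1/2}$. We have
$$\mathcal W=\bigcup_U\mathcal W_U=\bigcup_Q\mathcal W^Q.\tag{1}$$
The singular value decomposition places $\mathcal W$ in both unions. Conversely, if $W=UV$, von Neumann's trace inequality on the range of $U$ gives
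$$\|V\|_F^2\ge\operatorname{tr}\big((UU^*)^{+}WW^*\big)\ge\sum_js_j(W)^2/s_j(U)^2 .$$
The same argument applies to $W^*=QZ^*$.

## 2 A Shared-Subspace Decomposition for Multi-Task Designs

We measure the two oracle problems by the following quantities.

**Definition 2 (Oracle Widths).** Write $\mathcal X_U=\bigoplus_tX_tU$. For integers $k\ge1$ and $1\le r\le T$, let
$$a_k(r)=\sup_Us_k(\mathcal X_U),\qquad b_k(r)^2=\sup\ \lambda_k\Big(\bigoplus_{g=1}^r\sum_{t\in\mathcal T_g}p_tX_t^*X_t\Big).$$
The first supremum is over contractions $U:\mathbb R^r\to\mathcal H$. The second is over disjoint, possibly empty, sets of tasks $\mathcal T_1,\dots,\mathcal T_r$ and weights $p_t\ge0$ with $\sum_{t\in\mathcal T_g}p_t\le1$ for each $g$.

The width $b_k(r)$ involves only the simplest task relations, in which the tasks of each cluster share one predictor up to known scalars. Neither width increases when $X_t$ is replaced by $\Pi_tX_tP$, for orthogonal projections $\Pi_t$ and a common orthogonal projection $P$. We call this property *monotonicity*.

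The next theorem says that a small $b_{k+1}(r)$ forces the designs to share a subspace $H$ of dimension $O(k/r)$. Outside $H$, and apart from a few exceptional directions, the spectrum of every task decays.

**Theorem 1 (Shared-Subspace Decomposition).** *Let $k\ge1$ and $\epsilon>0$, and suppose $b_{k+1}(r)\le\epsilon$. Put $L=\log_2(2T+\Lambda^2/\epsilon^2)$.*

*(a) There are a subspace $H\subset\mathcal H$ with $\dim H\le2k/r$ and integers $m_t\ge0$ with $\sum_tm_t\le kL$ such that*
$$s_m(X_tP_{H^\perp})^2\le24L\epsilon^2\max\Big(1,\frac{k}{rm}\Big)\qquad\text{for all }t\text{ and all }m>m_t.$$

*(b) There is a subspace $H\subset\mathcal H$ with*
$$r\dim H+\#\{(t,m):\ s_m(X_tP_{H^\perp})^2\ge6T\epsilon^2\}\le3k.$$

Part (b) is cruder than part (a), but it does not involve $\Lambda$. The proof is in Appendix A.

## 3 Approximation Bounds for Low-Rank MTL Models

Once the spectra decay, only few representations can be told apart by the tasks. The following lemma makes this precise. Its bound does not depend on the ambient dimension, and it depends on $T$ only through $\ell$.

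**Lemma 2 (Multiplicative Covering).** *Let $m,\kappa\ge1$. For $t\le T$, let $A_t\in\mathbb R^{d_t\times r}$ and $B_t\in\mathbb R^{d_t\times d}$, where $d_t\le m$ and $\|B_t\|^2\le\kappa$. Put*
$$G_t(U)=I+(A_t+B_tU)(A_t+B_tU)^*.$$
*The contractions $U\in\mathbb R^{d\times r}$ can be partitioned into at most $\exp\big(Cr\kappa\log(2\kappa)(m+\ell)\big)$ cells such that $G_t(U)\preceq9G_t(U')$ for all $t$ whenever $U$ and $U'$ share a cell.*

We apply the lemma to each dyadic block of the spectra in Theorem 1(a). The product $r\kappa m$ is then of order $k$ in every block.

**Theorem 3 (Few Linear Models Suffice).** *Under the assumptions of Theorem 1, there are a set $\Omega$ with $\log|\Omega|\le Ck\ell L$ and subspaces $\mathcal M(\omega,i)\subset\mathbb R^N$, for $\omega\in\Omega$ and integers $i\ge0$, with $\dim\mathcal M(\omega,i)\le C(kL+\ell i)$ and the following property. For each contraction $U:\mathbb R^r\to\mathcal H$ there is $\omega\in\Omega$ such that, for all $i$ and all $V\in\mathbb R^{r\times T}$,*
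$$\operatorname{dist}\big(\mathcal X(UV),\mathcal M(\omega,i)\big)^2\le C\ell\,\|V\|_F^2\big(s_{i+1}(\mathcal X_U)^2+L\epsilon^2\big).$$

When both widths are small, the dependence on $\Lambda$ can be removed. By a *quadric model of order $D$* we mean the image of a polynomial map $\mathbb R^D\to\mathbb R^N$ of degree at most two.

**Theorem 4 (Scale-Free Approximation).** *Let $k\ge1$ and $\epsilon>0$, and suppose $\max(a_{k+1}(r),b_{k+1}(r))\le\epsilon$. There is a union $\Gamma$ of at most $\exp(Ck\ell^2)$ quadric models of order at most $Ck\ell$ such that every $W$ of rank at most $r$ satisfies*
$$\operatorname{dist}(\mathcal X(W),\Gamma)\le C\ell\epsilon\|W\|_F.$$

The proofs are in Appendix B.

## 4 Minimax MTL Risk Bounds based on the Two Oracles

For a spectral class, define
$$\Delta=\max_{r\le T}\ \sup_{k\ge1}\ \min\Big\{k\sigma^2,\ \bar\mu_r\max\big(a_k(r),b_k(r)\big)^2\Big\}.\tag{2}$$
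We can now state the main result.

**Theorem 5 (Data-dependent minimax risk for MTL).** *For every spectral class, all designs $X_1,\dots,X_T$ and every $\sigma>0$,*
$$c\,\Delta\ \le\ \max(\mathcal R_{\rm rep},\mathcal R_{\rm rel})\ \le\ \mathcal R(\mathcal W)\ \le\ C\ell^3\Delta .$$
*In particular, $\mathcal R(\mathcal W)\le C\log^3(2T)\max(\mathcal R_{\rm rep},\mathcal R_{\rm rel})$. For the class $\{\operatorname{rank}W\le r,\ \|W\|_F\le R\}$, the exponent $3$ can be replaced by $2$.*

For the out-of-sample version, let the inputs of task $t$ be drawn from a known distribution $P_t$, with all inputs and noise variables independent. Assume that the covariance operator $J_t=\mathbb E_{P_t}[\phi\otimes\phi]$ is of trace class, and write $f_t=\langle w_t,\phi(\cdot)\rangle$. Define all minimax risks with the loss $\sum_tn_t\|\hat f_t-f_t\|^2_{L_2(P_t)}$. When $n_t=n$, this loss is $nT$ times the task-averaged excess risk for the square loss. Define $\mathcal X$, $\Lambda$, the widths and $\Delta$ with $X_t=\sqrt{n_t}\,J_t^{1/2}$.

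**Theorem 6 (Distribution-dependent minimax risk for MTL).** *Suppose that $|f_t|\le f_{\max}$ for all $t$ and all $W\in\mathcal W$. Then Theorem 5 holds in the random-design setting, with $C$ replaced by $C(1+f_{\max}^2/\sigma^2)$.*

Yousefi et al. (2016) make the same boundedness assumption. Returning to fixed designs, we can also compete with each representation separately.

**Theorem 7 (Price of an unknown representation).** *Let $\mathcal W=\{\operatorname{rank}W\le r,\ \|W\|_F\le R\}$. There is an estimator $\hat\theta$ such that, for every admissible $U$,*
$$\sup_{W\in\mathcal W_U}\mathbb E\|\hat\theta-\mathcal X(W)\|^2\le C\ell\Big(\mathcal R(\mathcal W_U)+\log_2\big(2T+R^2\Lambda^2/\sigma^2\big)\,\mathcal R_{\rm rel}\Big).$$

The proofs are in Appendix C.

## 5 Minimax Risk of Norm Regularized MTL Models

**Corollary 8.** *The following are spectral classes, so Theorems 5 and 6 apply with the stated values in (2).*

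- *Schatten norm: $\{\|W\|_{S_q}\le R\}$ for $0<q\le2$, with $\bar\mu_r=R^2r^{1-2/q}$.*
- *Shared low-dimensional representation: $\{\operatorname{rank}W\le r_0,\ \|W\|_F\le R\}$, with $\bar\mu_r=R^2\,\mathbf 1\{r\le r_0\}$.*
- *Unknown task matrix: the union of $\{\|W\mathbf D^{1/2}\|_F\le R\}$ over all symmetric $\mathbf D$ with eigenvalues $0<\delta_1\le\dots\le\delta_T$, with $\bar\mu_r=R^2/\delta_r$.*

To illustrate formula (2), split the tasks evenly among $G$ *domains*, which are mutually orthogonal subspaces of $\mathcal H$. Each task has $n$ samples. The tasks of a domain share an empirical covariance $X_t^*X_t/n$ supported on that domain, with eigenvalues $j^{-\alpha}$ for $j\le n$, where $\alpha>1$. The spectra of the tasks thus do not depend on $G$.

**Corollary 9 (Schatten-norm MTL across domains).** *Let $1\le q\le2$, $\beta=2/q-1$, $\sigma=1$ and $n\ge G^\beta$. For $\mathcal W=\{\|W\|_{S_q}\le\sqrt T\}$, up to constants depending on $\alpha$ and a factor $\ell^3$,*
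$$\frac{\mathcal R(\mathcal W)}{nT}\ \asymp\ G^{-\frac{\beta}{1+\alpha+\beta}}\,n^{-\frac{\alpha+\beta}{1+\alpha+\beta}}+T^{-\frac{\beta}{1+\alpha}}\,n^{-\frac{\alpha}{1+\alpha}}.$$

The proofs are in Appendix D.

## 6 Discussion

### 6.1 Two Oracles vs. One

Neither oracle can be dropped. Take $X_t=I_d$ and the rank-one class with $R^2\ge\sigma^2\max(d,T)$. The hardest oracle problems are Euclidean balls of dimensions $T$ and $d$. Hence $\mathcal R_{\rm rep}\asymp T\sigma^2$ and $\mathcal R_{\rm rel}\asymp d\sigma^2$, and either can be much larger than the other.

Some logarithmic factor is also necessary.

**Proposition 10.** *For every $T\ge4$ there are designs and a trace-norm ball with $\mathcal R(\mathcal W)\ge c\sqrt{\log T}\,\max(\mathcal R_{\rm rep},\mathcal R_{\rm rel})$.*

### 6.2 Comparisons to Related Works

For the spectra and radius of Corollary 9, the Schatten-norm fixed-point bound of Yousefi et al. (2016) has order $n^{-\alpha/(1+\alpha)}$, whatever the value of $G$. For $q<2$ the minimax rate is polynomially smaller, and it improves as the tasks spread over more domains. With sufficiently many tasks, even the exponent of $n$ improves. In particular, the eigenvalues of the individual covariances do not determine the minimax risk.

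One might hope to recover Theorem 5 by computing the LRC more accurately. The empirical LRC is
$$\hat{\mathfrak R}(\mathcal W,\rho)=\frac1N\,\mathbb E\sup\big\{\langle\varepsilon,\mathcal X(W)\rangle:\ W\in\mathcal W,\ \|\mathcal X(W)\|^2\le N\rho\big\},$$
where $\varepsilon$ is a vector of independent random signs. Its exact fixed point can be too large, even when all tasks have the same spectrum.

**Proposition 11.** *Let $T=d^2$, $n_t=1$, $\sigma=1$ and $\mathcal W=\{\|W\|_{S_1}\le\sqrt T\}$. There are unit feature vectors in $\mathbb R^d$ for which $\mathcal R(\mathcal W)/N\le C\ell^4T^{-1/2}$, while $\hat{\mathfrak R}(\mathcal W,\rho)>\rho$ for all $0<\rho<T^{-1/4}$.*

Parameter counting gives nothing in this example, since even rank-one matrices have at least $N$ parameters. Both propositions are proved in Appendix E.

Our arguments use the fact that each observation involves a single column of $W$. We do not know whether Theorem 5 extends to arbitrary linear measurements of $W$.

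# Appendices

In Appendices A and B we take $\mathcal H$ finite-dimensional. This loses nothing, because all quantities are unchanged by projecting onto the span of the observed features.

## A Proofs of the results in Section 2

By rescaling, assume $\epsilon=1$.

### Proof of Theorem 1(a)

Put $M=2kL/r$ and $p(m)=\frac12\min(1,m/M)$.

**Step 1. Assigning tasks to clusters.** For $g\le r$ we maintain a cluster $\mathcal T_g$, an operator $A_g\succeq0$ and a count $M_g$, all initially empty or zero. A cluster is *open* while $M_g<M$.

Process the tasks in order. For task $t$ and each open $g$, let $F_{t,g}=X_t(I+A_g)^{-1}X_t^*$. Let $m_{t,g}$ be the largest $m\ge1$ with $p(m)\lambda_m(F_{t,g})\ge3$, or $0$ if there is none. Choose an open $g$ that maximizes $m_{t,g}$, and call the maximum $m_t$.

If $m_t\ge1$, put $t$ in $\mathcal T_g$ with weight $p_t=p(m_t)$ and update
$$M_g\leftarrow M_g+m_t,\qquad A_g\leftarrow A_g+p_tX_t^*\Pi X_t,$$
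where $\Pi$ projects onto $m_t$ leading eigenvectors of $F_{t,g}$.

**Step 2. At least half of the clusters stay open.** The following holds at every stage. The weights in a cluster sum to at most $1$, since they sum to less than $1/2$ before its last addition. Also $A_g\preceq\sum_{t\in\mathcal T_g}p_tX_t^*X_t$. Hence $\|A_g\|\le\Lambda^2$. Moreover, if $h_g$ counts the eigenvalues of $A_g$ above $1$, then $\sum_gh_g\le k$.

Each update multiplies $\det(I+A_g)$ by $\det(I+p_t\Pi F_{t,g}\Pi)\ge4^{m_t}$. Since $\operatorname{rank}A_g\le M_g$,
$$4^{M_g}\le\det(I+A_g)\le2^{M_g}(1+\Lambda^2)^{h_g}.$$
Thus $M_g\le Lh_g$, and $\sum_tm_t=\sum_gM_g\le kL$. At most $kL/M=r/2$ clusters are closed, so the procedure is well defined.

**Step 3. Choosing $H$.** At the end, some open cluster $g$ has $h_g\le2k/r$. Let $H$ be spanned by the eigenvectors of $A_g$ with eigenvalue above $1$. Then $(I+A_g)^{-1}\succeq\frac12P_{H^\perp}$.

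This cluster was open throughout and $A_g$ only increased, so $F_{t,g}\succeq\frac12X_tP_{H^\perp}X_t^*$ for every $t$. For $m>m_t\ge m_{t,g}$ we obtain $\frac12p(m)\,s_m(X_tP_{H^\perp})^2<3$. Therefore $s_m(X_tP_{H^\perp})^2\le12\max(1,M/m)$, which implies the claim. ∎

### Proof of Theorem 1(b)

For a set of tasks $\mathcal T$, let $A_{\mathcal T}=T^{-1}\sum_{t\in\mathcal T}X_t^*X_t$, and let $h(\mathcal T)$ count its eigenvalues above $1$. For any task $t$, let $\nu_t(\mathcal T)$ count the eigenvalues that are at least $3$ of
$$F_t=T^{-1}X_t(I+A_{\mathcal T\setminus\{t\}})^{-1}X_t^*.$$

Stack the operators $T^{-1/2}X_t$, $t\in\mathcal T$, into $Y$, and put $S=Y(I+Y^*Y)^{-1}Y^*$. Then $S\preceq I$, and $S$ has exactly $h(\mathcal T)$ eigenvalues above $1/2$. So $\operatorname{tr}(S-\frac12I)_+\le h(\mathcal T)/2$.

By the Woodbury identity, the $t$-th diagonal block of $S$ is $F_t(I+F_t)^{-1}$. It has $\nu_t(\mathcal T)$ eigenvalues that are at least $3/4$. The corresponding eigenvectors, over all blocks, are orthonormal, and the quadratic form of $S-\frac12I$ is at least $1/4$ on each. Hence
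$$\sum_{t\in\mathcal T}\nu_t(\mathcal T)\le2h(\mathcal T).$$

Now assign the tasks independently and uniformly to $r$ clusters, and let $\mathcal T$ be the first cluster. The assumption with $p_t=1/T$ gives $\mathbb Eh(\mathcal T)\le k/r$. Since $\nu_t(\mathcal T)$ is independent of the event $\{t\in\mathcal T\}$,
$$\mathbb E\sum_{t\le T}\nu_t(\mathcal T)=r\,\mathbb E\sum_{t\in\mathcal T}\nu_t(\mathcal T)\le2k.$$
Fix $\mathcal T$ with $rh(\mathcal T)+\sum_{t\le T}\nu_t(\mathcal T)\le3k$. Let $H$ be spanned by the eigenvectors of $A_{\mathcal T}$ with eigenvalue above $1$. Then $X_tP_{H^\perp}X_t^*\preceq2TF_t$ for every $t$, and the claim follows. ∎

## B Proofs of the results in Section 3

We use two standard facts (Vershynin, 2018, Chapter 4). The unit ball or sphere of a $D$-dimensional normed space has a $\gamma$-net of size at most $(1+2/\gamma)^D$. A symmetric matrix $E$ satisfies $\|E\|\le2\max_z|z^*Ez|$, where $z$ ranges over a $1/4$-net of the Euclidean sphere.

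### Proof of Lemma 2

**Step 1. Encoding a matrix by an online algorithm.** Let $\mathcal P$ be the set of matrices $0\preceq P\preceq I$ of rank at most $r$, and write $F_t(P)=I+B_tPB_t^*$. We first partition $\mathcal P$ so that $F_t(P)\preceq3F_t(P')$ within each cell.

Fix $1/4$-nets $\mathcal N_t$ of the unit spheres of $\mathbb R^{d_t}$, of size at most $9^m$. Put $\eta=1/(8\kappa)$ and $\eta_0=1/(128\kappa)$. Given $P\in\mathcal P$, start from $\Sigma=\eta_0I$. Search, in a fixed order, for a task $t$, a point $z\in\mathcal N_t$ and a sign $\zeta$ such that
$$x=B_t^*F_t(\Sigma)^{-1/2}z\quad\text{satisfies}\quad\zeta\,x^*(P-\Sigma)x>\tfrac14 .$$
If there is such a triple, record it, replace $\Sigma$ by $\exp(\log\Sigma+\zeta\eta xx^*)$, and repeat. Otherwise stop.

On stopping, the net bound gives $\frac12F_t(\Sigma)\preceq F_t(P)\preceq\frac32F_t(\Sigma)$ for all $t$. The record determines $\Sigma$. So matrices with the same record form a cell with the required property.

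**Step 2. Bounding the length of the record.** Let $\Phi(\Sigma)=\operatorname{tr}\Sigma-\operatorname{tr}(P\log\Sigma)$. Every recorded $x$ has $\|x\|^2\le\kappa$ and $x^*\Sigma x\le1$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, and $e^y\le1+y+y^2$ for $|y|\le1$. They show that one update changes $\Phi$ by at most
$$\zeta\eta\,x^*(\Sigma-P)x+\eta^2\|x\|^2\,x^*\Sigma x\le-\frac\eta4+\eta^2\kappa=-2\eta_0 .$$

After $i$ updates, $\Sigma=\eta_0e^S$ with $\operatorname{rank}S\le i$. Let $y_j$ be the nonzero eigenvalues of $S$, let $e_j$ be corresponding orthonormal eigenvectors, and put $\pi_j=e_j^*Pe_j$. Then $\pi_j\in[0,1]$ and $\sum_j\pi_j\le r$. Applying $\pi_j\log u\le u$ with $u=\eta_0e^{y_j}$ gives
$$\Phi(\Sigma)-\Phi(\eta_0I)=\sum_j\big(\eta_0e^{y_j}-\eta_0-\pi_jy_j\big)\ge-i\eta_0-r\log(1/\eta_0).$$
The left side is at most $-2i\eta_0$, so $i\le128r\kappa\log(128\kappa)$. Each entry of a record takes at most $2T9^m$ values. Hence there are at most $\exp(Cr\kappa\log(2\kappa)(m+\ell))$ records.

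**Step 3. Including the offsets $A_t$.** Let $\tilde G_t(U)=G_t(U)+A_tA_t^*/\kappa$. We have
$$A_tA_t^*\preceq2(A_t+B_tU)(A_t+B_tU)^*+2\kappa I\preceq2\kappa G_t(U),$$
so $G_t(U)\preceq\tilde G_t(U)\preceq3G_t(U)$. Define
$$N_t=(I+A_tA_t^*/\kappa)^{-1/2},\qquad\tilde B_t=\sqrt2\,N_t[A_t,\ B_t],\qquad P_U=\frac12\begin{bmatrix}I_r\\U\end{bmatrix}\begin{bmatrix}I_r\\U\end{bmatrix}^*.$$
Then $\|\tilde B_t\|^2\le4\kappa$, the matrix $P_U$ has rank $r$ and satisfies $0\preceq P_U\preceq I$, and
$$N_t\tilde G_t(U)N_t=I+\tilde B_tP_U\tilde B_t^*.$$
Apply Steps 1 and 2 to the $\tilde B_t$. Within a cell, $G_t(U)\preceq\tilde G_t(U)\preceq3\tilde G_t(U')\preceq9G_t(U')$. ∎

### Proof of Theorem 3

Assume $\Lambda>0$, as the claim is otherwise trivial. Take $H$ and $m_t$ from Theorem 1(a), and put $h=k/r$ and $\tau^2=24L\epsilon^2$.

**Step 1. Splitting the observations into levels.** For each $t$, take an orthonormal basis of $\mathbb R^{n_t}$ consisting of left singular vectors of $X_tP_{H^\perp}$, indexed by $m$ in order of decreasing singular value. The vectors with $m\le\max(m_t,k/T)$, over all tasks, span a space $E_*$ of dimension at most $2kL$.

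Give each remaining index $m$ the *level* $j$, the least integer $j\ge0$ with $m>h2^{-j}$. Let $\Pi_{t,j}$ be the coordinate map onto the level-$j$ vectors of task $t$, and let $E_j$ be the span of all level-$j$ vectors. By Theorem 1(a),
$$B_{t,j}=\tau^{-1}\Pi_{t,j}X_tP_{H^\perp}\quad\text{satisfies}\quad\|B_{t,j}\|^2\le2^j .$$
An index at level $j\ge1$ obeys $m\le h2^{1-j}$, $m\ge1$ and $m>k/T$. Thus $B_{t,j}$ has at most $h2^{1-j}$ rows, and every nonempty level $j\ge1$ satisfies $2^j\le\min(2h,2T)$.

**Step 2. Partitioning the representations.** The contractions $\mathbb R^r\to H$ form a unit ball of dimension at most $2k$. They have a $(\tau/\Lambda)$-net in operator norm of size at most $e^{CkL}$. First partition all contractions $U$ according to a net point $\hat U$ within $\tau/\Lambda$ of $P_HU$.

For fixed $\hat U$, put $A_{t,j}=\tau^{-1}\Pi_{t,j}X_t\hat U$. Refine the partition by applying Lemma 2 at every nonempty level $j\ge1$. Since $\sum_jr2^j\le4k$, the set $\Omega$ of resulting cells satisfies
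$$\log|\Omega|\le CkL+C\ell\sum_jr2^j\big(h2^{1-j}+\ell\big)\le CkL+Ck\ell^2\le Ck\ell L.$$

The operator $\tau^{-1}\Pi_{t,j}X_tU$ is within $1$ of $A_{t,j}+B_{t,j}U$ in norm. For $j=0$ it is therefore within $2$ of $A_{t,0}$. If $\|Y-Y'\|\le u$ with $u\ge1$, then $I+YY^*\preceq(1+2u^2)(I+Y'Y'^*)$.

Let $K_j(U)$ be the compression of $\mathcal X_U\mathcal X_U^*$ to $E_j$, which is block diagonal over the tasks. For $U,U'$ in the same cell we conclude that
$$K_j(U)+\tau^2I\preceq81\big(K_j(U')+\tau^2I\big).\tag{3}$$
The factor is $3\cdot9\cdot3$ for $j\ge1$ and $9\cdot9$ for $j=0$.

**Step 3. Defining the models.** Choose a representative $U_\omega$ of each cell. Let $\mathcal M(\omega,i)$ be spanned by $E_*$ and, for every $j$, by $\min(i,\dim E_j)$ leading eigenvectors of $K_j(U_\omega)$. Its dimension is at most $2kL+(\ell+1)i$.

Let $U\in\omega$, and let $\Pi$ project onto the orthogonal complement in $E_j$ of the chosen eigenvectors. If $\Pi\ne0$, two applications of (3) give
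$$\|\Pi\,\mathcal X(UV)\|^2\le\|V\|_F^2\,\|\Pi K_j(U)\Pi\|\le81\|V\|_F^2\big(\lambda_{i+1}(K_j(U_\omega))+\tau^2\big)\le81^2\|V\|_F^2\big(\lambda_{i+1}(K_j(U))+\tau^2\big).$$
Finally, $\lambda_{i+1}(K_j(U))\le s_{i+1}(\mathcal X_U)^2$ by interlacing. Summing over the at most $\ell+1$ levels completes the proof. ∎

### Proof of Theorem 4

**Step 1. One representation detects all very large singular values.** We claim that some contraction $U:\mathbb R^r\to\mathcal H$ satisfies
$$s_j(X_tU)\ge s_j(X_t)/(6T^4)\qquad\text{for all }t\text{ and all }j\le r.\tag{4}$$
Let the columns of $O_t$ be $r_t=\min(r,\operatorname{rank}X_t)$ leading right singular vectors of $X_t$, ignoring tasks with $r_t=0$. Together these vectors span a space of dimension at most $T^2$. Let $Z$ have $r$ independent standard Gaussian columns in that space. By Markov's inequality, $\|Z\|_F\le2T^{3/2}$ with probability at least $3/4$.

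Each $O_t^*Z$ is a standard Gaussian $r_t\times r$ matrix. Its $r_t$-th singular value is at least $r^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance is below $u$ with probability at most $u$. Hence $\mathbb P(s_{r_t}(O_t^*Z)\le u)\le r^{3/2}u$.

With probability at least $2/3$, all these singular values therefore exceed $T^{-5/2}/3$. Since $s_j(X_tZ)\ge s_j(X_t)\,s_{r_t}(O_t^*Z)$ for $j\le r_t$, the choice $U=Z/(2T^{3/2})$ works with positive probability.

**Step 2. Removing the large singular values.** Call a singular value *large* if it exceeds $6T^4\epsilon$. Call a task *saturated* if $X_t$ has at least $r$ large singular values. By (4) and $a_{k+1}(r)\le\epsilon$, there are at most $k/r$ saturated tasks, and the other tasks have at most $k$ large singular values in total.

Take $H$ from Theorem 1(b), and define two new collections of designs.

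- For unsaturated $t$, let $X_t'$ be $X_t$ with its large singular values set to zero, and let $X_t''=0$.
- For saturated $t$, let $X_t''$ be $X_tP_{H^\perp}$ with its large singular values set to zero, and let $X_t'=0$.

The ranges of the discarded parts span a space $E\subset\mathbb R^N$ of dimension at most $4k$. Write $W=UV$, where $U:\mathbb R^r\to\mathcal H$ is a contraction and $V=(v_1,\dots,v_T)$ has $\|V\|_F=\|W\|_F$. Then
$$\mathcal X(W)\in E+\mathcal X'(W)+\mathcal X''(W)+\big(\mathbf 1\{t\text{ saturated}\}\,X_tP_HUv_t\big)_t .$$

The last term is a quadratic function of $P_HU$ and the saturated columns of $V$. These comprise at most $3k+k$ variables.

By monotonicity, the widths of $X'$ and $X''$ are at most those of $X$. Their norms are at most $6T^4\epsilon$, so Theorem 3 applies to each with $L\le C\ell$. With $i=k$, it approximates $\mathcal X'(W)$ and $\mathcal X''(W)$ to within $C\ell\epsilon\|W\|_F$, using at most $\exp(Ck\ell^2)$ subspaces of dimension at most $Ck\ell$.

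Let $\Gamma$ be the union of all sums of $E$, one subspace for $X'$, one subspace for $X''$, and the image of the quadratic map. ∎

## C Proofs of the results in Section 4

We treat fixed and random designs together. In both settings the loss between $W$ and $W'$ is $\|\mathcal X(W-W')\|^2$, and the Kullback–Leibler divergence between the two data distributions is this loss divided by $2\sigma^2$.

**Lemma C.1.** *If $\mathcal X(\mathcal W_0)$ contains a $k$-dimensional Euclidean ball of radius $\rho$, then $\mathcal R(\mathcal W_0)\ge c\min(k\sigma^2,\rho^2)$.*

*Proof.* The ball contains a cube $\{\pm\gamma\}^k$ with $\gamma=\min(\sigma,\rho/\sqrt k)$. Neighboring vertices have divergence at most $2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of the vertex gets at least $ck$ coordinates wrong in expectation at some vertex. Rounding an arbitrary estimator to the nearest vertex shows that its risk is at least $ck\gamma^2$. ∎

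**Lemma C.2.** *Let $0<\gamma\le1$. A $\gamma\rho$-separated subset of a quadric model of order $D$ has at most $(2/\gamma)^{CD}$ points in any ball of radius $\rho$.*

*Proof.* After translating and scaling, let $\theta_1,\dots,\theta_K$ be $\gamma$-separated points of the model in the unit ball. We may assume $\log K\ge D$.

The angle between $(\theta_i,1)$ and $(\theta_j,1)$ has sine at least $\|\theta_i-\theta_j\|/2$. So a Gaussian linear form gives these two vectors different signs with probability at least $\gamma/(2\pi)$. By a union bound, there are $s=\lceil4\pi\gamma^{-1}\log K\rceil$ linear forms that give the $K$ lifted points distinct sign vectors.

Warren's theorem (1968) states that $s\ge D$ polynomials of degree at most $2$ in $D$ variables realize at most $(8es/D)^D$ sign vectors in $\{\pm1\}^s$. Thus $z=D^{-1}\log K$ satisfies $e^z\le Cz/\gamma$, which gives $z\le C\log(2/\gamma)$. ∎

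### Proof of Theorems 5 and 6

**Step 1. Lower bounds.** The middle inequality follows from (1). Fix $\mu\in\mathcal S$ and $r\le T$.

For a contraction $U:\mathbb R^r\to\mathcal H$, the operator $\sqrt{\mu_r}\,U$, padded with zero columns, is admissible. The image of its class under $\mathcal X$ is an ellipsoid with semi-axes $\sqrt{\mu_r}\,s_j(\mathcal X_U)$.

For weighted clusters as in Definition 2, the matrix with entries $Q_{tg}=\sqrt{\mu_rp_t}\,\mathbf 1\{t\in\mathcal T_g\}$, padded in the same way, is admissible. For $Z$ with columns $z_g$,
$$\|\mathcal X(ZQ^*)\|^2=\mu_r\sum_{g\le r}\sum_{t\in\mathcal T_g}p_t\|X_tz_g\|^2 .$$
The squared semi-axes of $\mathcal X(\mathcal W^Q)$ are therefore $\mu_r$ times the eigenvalues in Definition 2. Applying Lemma C.1 and taking suprema gives $\max(\mathcal R_{\rm rep},\mathcal R_{\rm rel})\ge c\Delta$.

**Step 2. Approximating the class.** Note that $b_1(1)=\Lambda$, and that $\|W\|_F^2\le\bar\mu_1$ on $\mathcal W$. If $\bar\mu_1\Lambda^2\le\sigma^2$, the zero estimator has risk at most $\bar\mu_1\Lambda^2\le\Delta$, and we are done. Otherwise $\Delta\ge\sigma^2$. Put $k=\lfloor\Delta/\sigma^2\rfloor\ge1$. Since $(k+1)\sigma^2>\Delta$, definition (2) gives
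$$\bar\mu_r\max\big(a_{k+1}(r),b_{k+1}(r)\big)^2\le\Delta\qquad\text{for all }r.\tag{5}$$

Suppose for now that the $X_t$ have finite rank. For each power of two $r\le T$ with $\bar\mu_r>0$, take $\Gamma_r$ from Theorem 4 with $\epsilon^2=\Delta/\bar\mu_r$. There are at most $\ell$ such $r$. Hence $\Gamma=\sum_r\Gamma_r$ is a union of at most $\exp(Ck\ell^3)$ quadric models of order at most $Ck\ell^2$.

Let $W\in\mathcal W$, with $\sum_js_j(W)^2/\mu_j\le1$. Split its singular value decomposition as $W=\sum_rW_r$, where $W_r$ contains the indices $r\le j<2r$. Put $\vartheta_r=\sum_{r\le j<2r}s_j(W)^2/\mu_j$. Then $\operatorname{rank}W_r\le r$, $\|W_r\|_F^2\le\bar\mu_r\vartheta_r$ and $\sum_r\vartheta_r\le1$. By Cauchy–Schwarz,
$$\operatorname{dist}(\mathcal X(W),\Gamma)\le C\ell\sum_r\sqrt{\Delta\vartheta_r}<\delta_0/4,\qquad\text{where }\delta_0^2=C\ell^3\Delta .$$

**Step 3. Local packing numbers.** Let $\delta\ge\delta_0$ and $u\ge1$. Consider points of $\mathcal X(\mathcal W)$ that lie in a ball of radius $u\delta$ and have mutual distances above $\delta$. Their approximations in $\Gamma$ are $\delta/2$-separated and lie in a ball of radius $2u\delta$. By Lemma C.2, the number of points is at most
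$$(2u)^D,\qquad\text{where }D=Ck\ell^3.\tag{6}$$

This bound used only (5), and it extends to compact $X_t$. Indeed, any finite configuration keeps its mutual distances above $\delta$ when each $X_t$ is replaced by $\Pi_tX_t$ for suitable finite-rank projections $\Pi_t$. Condition (5) is preserved by monotonicity.

For the rank-constrained class, a single application of Theorem 4 replaces the dyadic decomposition. It gives $\delta_0^2=C\ell^2\Delta$ and $D=Ck\ell^2$.

**Step 4. Least squares over a net.** Put $\eta=1/(8\sigma^2)$ for fixed designs and $\eta=1/(8\sigma^2+8f_{\max}^2)$ for random designs. Let $\delta^2=\max(\delta_0^2,8D/\eta)$. Choose a maximal subset of $\mathcal W$ whose images under $\mathcal X$ have mutual distances above $\delta$. It is finite by (6). Let $\hat W$ minimize the empirical square loss over this subset.

Let $W$ be the true parameter, and let $W^0$ be a net point with $\|\mathcal X(W^0-W)\|\le\delta$. Consider a net point $W'$ with $\rho=\|\mathcal X(W'-W)\|\ge5\delta$. At one observation, let $v$ and $v_0$ be the predictions of $W'-W$ and $W^0-W$. The loss of $W'$ minus that of $W^0$ at this observation is $Y=v^2-v_0^2-2\sigma\xi(v-v_0)$. Since $4\eta\sigma^2\le\frac12$,
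$$\mathbb E_\xi\,e^{-\eta Y}\le\exp\big(-\tfrac12\eta v^2+\tfrac32\eta v_0^2\big).$$
For random designs $|v|,|v_0|\le2f_{\max}$, so the right side is at most $1-\frac14\eta v^2+3\eta v_0^2$, and we average this over the input. In both settings, independence and Markov's inequality give
$$\mathbb P(\hat W=W')\le\exp\big(-\tfrac14\eta\rho^2+3\eta\delta^2\big)\le e^{-\eta\rho^2/8}.$$
By (6), for every integer $j\ge5$,
$$\mathbb P\big(j\delta\le\|\mathcal X(\hat W-W)\|<(j+1)\delta\big)\le\big((2j+2)e^{-j^2}\big)^D\le e^{-j}.$$
Hence the risk is at most $C\delta^2$. Since $k\sigma^2\le\Delta$, both theorems follow. ∎

### Proof of Theorem 7

We use the model selection theorem of Birgé and Massart (2001). Given countably many subspaces $\mathcal M\subset\mathbb R^N$ with weights $x_{\mathcal M}\ge0$ and $\sum e^{-x_{\mathcal M}}\le1$, it provides an estimator that satisfies, for every mean $\theta$,
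$$\mathbb E\|\hat\theta-\theta\|^2\le C\inf_{\mathcal M}\big\{\operatorname{dist}(\theta,\mathcal M)^2+\sigma^2(\dim\mathcal M+x_{\mathcal M}+1)\big\}.$$

Let $\Delta'=\sup_j\min(j\sigma^2,R^2b_j(r)^2)$. Step 1 above shows that $\Delta'\le C\mathcal R_{\rm rel}$. If $R\Lambda\le\sigma$, the zero estimator has risk at most $\Delta'$. Otherwise $\Delta'\ge\sigma^2$, and Theorem 3 applies with $k=\lfloor\Delta'/\sigma^2\rfloor$ and $\epsilon^2=\Delta'/R^2$. In this case $L\le\log_2(2T+R^2\Lambda^2/\sigma^2)$.

Give $\mathcal M(\omega,i)$ the weight $\log|\Omega|+i+1$. Each class $\mathcal W_U$ has the form $\{U_0V:\|V\|_F\le R\}$ for a contraction $U_0:\mathbb R^r\to\mathcal H$. On this class the risk is therefore at most
$$C\ell\min_{i\ge0}\big\{i\sigma^2+R^2s_{i+1}(\mathcal X_{U_0})^2\big\}+C\ell L\Delta'.$$
Let $\Delta_U=\sup_j\min(j\sigma^2,R^2s_j(\mathcal X_{U_0})^2)$. The choice $i=\lfloor\Delta_U/\sigma^2\rfloor$ bounds the minimum by $2\Delta_U$, and $\Delta_U\le C\mathcal R(\mathcal W_U)$ by Lemma C.1. ∎

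## D Proofs of the results in Section 5

### Proof of Corollary 8

For $q<2$, put $p=q/(2-q)$ and let $\mathcal S$ consist of the non-increasing sequences with $\sum_j\mu_j^p\le R^{2p}$. Hölder's inequality gives
$$\sum_js_j(W)^2/\mu_j\ge\|W\|_{S_q}^2/R^2,$$
with equality for a suitable $\mu_j\propto s_j(W)^{2-q}$. Also $\bar\mu_r=R^2r^{-1/p}$.

For $q=2$ and for the other two classes, let $\mathcal S$ contain only the stated sequence $(\bar\mu_r)_r$. The last class is then identified by the singular value decomposition and (1). ∎

### Proof of Corollary 9

Here $\bar\mu_r=Tr^{-\beta}$. Let $m\in[1,n]$ solve $m^{1+\alpha}\min(Gm,T)^\beta=n$. The larger of the two displayed terms equals $m/n$. By Theorem 5, it suffices to show that $\Delta\asymp Tm$.

For the upper bound, let $i=\lceil m\rceil$ and remove the $i$ leading singular values of every $X_t$. This changes the operators in Definition 2 by rank at most $Ti$. The remainders satisfy $\|X_t'\|^2\le ni^{-\alpha}$ and $\|X_t'\|_F^2\le ni^{1-\alpha}/(\alpha-1)$. Since the domains are orthogonal, $\sum_t\|X_t'U\|_F^2\le(T/G)\,rni^{-\alpha}$ for every contraction $U$ on $\mathbb R^r$. Therefore
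$$a_{2Ti}(r)^2\le ni^{-\alpha}\min\Big(1,\frac r{Gi}\Big),\qquad b_{2Ti}(r)^2\le\frac{ni^{-\alpha}}{\alpha-1}\cdot\frac rT .$$
Multiply by $\bar\mu_r$ and use $\min(1,x)\le x^\beta$. Both products are at most $C_\alpha Tni^{-\alpha}\min(Gi,T)^{-\beta}\le C_\alpha Tm$. Hence $\Delta\le\max(2Ti,C_\alpha Tm)$.

For the lower bound, let $i=\lfloor m\rfloor$ and $r=\min(Gi,T)$. If $r=Gi$, let the columns of $U$ be the $i$ leading eigenvectors of each domain. This gives $a_{Ti}(r)^2\ge ni^{-\alpha}$. If $r=T$, singleton clusters give $b_{Ti}(r)^2\ge ni^{-\alpha}$. In both cases $\Delta\ge\min(Ti,\,Tr^{-\beta}ni^{-\alpha})=Ti$. ∎

## E Proofs of the results in Section 6

### Proof of Proposition 10

Give task $t$ the single feature vector $e_t\in\mathbb R^T$. Take $\sigma=1$ and the trace-norm ball of radius $R=\sqrt{\log T}$.

The points $Re_t/2$ lie in $\mathcal X(\mathcal W)$ and are $R/\sqrt2$ apart. The corresponding distributions have divergence $(\log T)/8$ from $N(0,I)$. Fano's inequality gives $\mathcal R(\mathcal W)\ge c\log T$.

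Admissible $U$ and $Q$ have Frobenius norm at most $R$. So the squared semi-axes of every oracle ellipsoid sum to at most $R^2$. Projecting the data onto the $i=\lfloor R\rfloor$ leading axes has risk at most $i+R^2/(i+1)\le2\sqrt{\log T}$. ∎

### Proof of Proposition 11

Draw the feature vectors $x_t$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. A $d\times d$ matrix of random signs has norm at most $C(\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, we can fix the $x_t$ so that $\|\sum_{t\in\mathcal T}x_tx_t^*\|\le C\ell$ for every set $\mathcal T$ of $d$ tasks.

The singular values of $\mathcal X_U$ are the numbers $\|U^*x_t\|$. Averaging the $d$ largest squares gives $a_d(r)^2\le C\ell r/d$. Taking traces gives $b_d(r)^2\le r/d$. Since $\bar\mu_r=T/r$, we obtain $\Delta\le\max(d,\,C\ell T/d)\le C\ell\sqrt T$. Theorem 5 now gives the risk bound.

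The matrices with columns $w_t=\pm e_1$ belong to $\mathcal W$, and their predictions realize every vector in $\{\pm d^{-1/2}\}^T$. Scaling them down where necessary gives $\hat{\mathfrak R}(\mathcal W,\rho)\ge\min(\sqrt\rho,\,d^{-1/2})$. This exceeds $\rho$ for $0<\rho<T^{-1/4}$. ∎
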